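# How Many Times Must a Continuous Adaptive Observer Relapse? Sharp Bounds for a Class of Nonlinearly Parameterized Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The explorative adaptive observer of Tyukin, Steur, Nijmeijer and van Leeuwen is guaranteed to converge only in a weak, non-uniform sense. We determine how much of this non-uniformity is unavoidable, by counting *relapses*: returns of the parameter error to a level $\varepsilon$ after arbitrarily long periods of accurate estimation. We treat persistently excited systems of order $n$ in adaptive observer form, with $p$ nonlinear and $m$ linear parameters. Their sets of indistinguishable parameters are assumed to vary continuously and to be independent of the trajectory. For convergent observers that depend continuously on the data, the number of unavoidable relapses equals a covering invariant of the system. For small $\varepsilon$, its largest value is exactly $p+m$ if $p\ge2$, and one if $p=1$. For fixed $p$ and all $\varepsilon\le1$, its largest value has order $\min\{p+m,\varepsilon^{1-p}\}$. An observer with $n+4$ states meets these worst-case bounds for bounded initial states and small disturbances. If the nonlinear parameters are identifiable and $\varepsilon$ is small, an observer with $q$ states must still relapse $\lceil p/q\rceil-1$ times, while $n+q+3$ states suffice for at most $\lceil 2p/q\rceil-1$ relapses.

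## 1. Introduction

This article concerns the limits of observer-based parameter estimation. When the unknowns enter a model linearly and the regressor is persistently exciting, classical adaptive observers converge exponentially [2]. The time needed to reach a given accuracy is then bounded uniformly over bounded sets of parameters.

Tyukin, Steur, Nijmeijer and van Leeuwen [1] extended this design to models with linear parameters $\theta\in\mathbb R^m$ and nonlinear parameters $\lambda\in\mathbb R^p$. Their parametrization need not be one-to-one, and the estimate approaches a neighborhood of the set of parameters indistinguishable from the true one. The proof uses a non-uniform small-gain argument [3], and the limit set is only shown to attract in the sense of Milnor [4]. An estimate may therefore be accurate for a long time, leave, and return. No bound is given on how often this happens.

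Other designs obtain stronger convergence in other settings. Supervisory observers [5] have a uniform settling time, but they assume identifiability and produce discontinuous estimates. The estimators of [6] require a factorizable parametrization. Set-valued observers [7] handle finitely many indistinguishable solutions by estimating all of them. These results do not decide whether the weak convergence in [1] belongs to the method or to the problem.

We show that it belongs to the problem, and we measure it. For the class specified in Section 3, the number of relapses that a continuous convergent observer cannot avoid is a covering number $\kappa$. The lower bound places no restriction on memory, gain or computation, and an ordinary differential equation attains it. Our main task is then to find how large $\kappa$ can be. The worst case for $p\ge2$ is exactly $p+m$. Thus each *linear* parameter can force a further relapse, although the simulations in [1] indicate that linear parameters have little effect on convergence time. We also find the worst-case dependence on the accuracy, and a trade-off between relapses and observer order for identifiable systems.

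Several ideas are borrowed. The number $\kappa$ is an approximate Schwarz genus [8], combined with the continuous encoders of [9]. The genus was used to count branchings of algorithms by Smale [10] and instabilities of motion planners by Farber [11]. It is well known that continuity obstructs global stabilization [12] and bounded decision times [13], and mind changes of learners have been counted topologically [14]. Encoding a color class of a covering by one real number is a device of Krieg, Novak and Ullrich [15]. Our observer combines the dead-zone search of [1] with a monitoring signal as in [5]. We know of no earlier bounds on the number of relapses of adaptive observers.

Section 2 fixes notation and Section 3 states the problem. The results are in Section 4 and their proofs in Section 5. Section 6 discusses their scope, Section 7 constructs the extremal systems, and Section 8 concludes. The lemmas are proved in the Appendix.

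## 2. Notation

- $\|\cdot\|$ is the Euclidean norm, and $\operatorname{dist}$ is the corresponding distance from a point to a set.
- $s_+=\max\{s,0\}$ and $\operatorname{sat}(s)=\min\{s_+,1\}$.
- $\mathcal K_\infty$ is the set of increasing homeomorphisms of $[0,\infty)$.
- For an integer $r\ge0$, a set is *$r$-null* if its $r$-dimensional Hausdorff measure is zero. Only the empty set is $0$-null.
- $\mathrm i$ is the imaginary unit. Open subsets of a box are relatively open.

## 3. Preliminaries and problem formulation

### 3.1 The class of systems

As in [1], consider

$$
\begin{aligned}
\dot x&=Ax+f(t,w,y)+\xi(t),\qquad y=C^Tx=x_1,\qquad t\ge0,\\
f(t,w,y)&=B\varphi^T(t,\lambda,y)\theta+g(t,\lambda,y,u(t)).
\end{aligned}\tag{1}
$$

The matrix $A\in\mathbb R^{n\times n}$ has an arbitrary first column, ones on the superdiagonal, and zeros elsewhere. The vector $B=(1,b_1,\dots,b_{n-1})^T$ is such that $s^{n-1}+b_1s^{n-2}+\dots+b_{n-1}$ is Hurwitz. The input $u$ is fixed and known.

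The unknown $w=(\lambda,\theta)$ lies in a compact box $\Omega=\Omega_\lambda\times\Omega_\theta$, where $p\ge1$ and $m\ge0$. We choose units so that $\Omega_\lambda=[-\pi,\pi]^p$.

A solution is *admissible* if $w\in\Omega$, $x(0)$ lies in a given nonempty bounded set, and $\xi$ is continuous with $\|\xi(t)\|\le\Delta_0$ for a given $\Delta_0>0$. Admissible solutions are assumed to exist for all $t\ge0$, with $y(t)$ in a set $\mathcal D_y$.

**Assumption 1.** The function $f$ is continuous, and locally Lipschitz in $y$. For some $M$, it is bounded by $M$ and $M$-Lipschitz in $w$ on $[0,\infty)\times\Omega\times\mathcal D_y$. For every $w'\in\Omega$, the function $t\mapsto f(t,w',y(t))$ is $M$-Lipschitz along every admissible solution.

Write $w\sim w'$ if $f(t,w,y)=f(t,w',y)$ for all $t\ge0$ and $y\in\mathcal D_y$. Let $\mathcal E(w)\subset\mathbb R^{p+m}$ be the equivalence class of $w$, and let $E(w)\subset\mathbb R^p$ be its projection. The error of an estimate $v$ of $\lambda$ is

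$$\operatorname{err}(v,w)=\operatorname{dist}(v,E(w)).$$

Given an admissible solution with parameter $w$ and a candidate $w'$, put $\tilde f(t)=f(t,w',y(t))-f(t,w,y(t))$. Up to sign, the excitation signal of [1] is

$$\eta=\tilde f_1+z_1,\qquad \dot z=\Lambda z+G\tilde f,\qquad z(0)=0.\tag{2}$$

Here $b=(b_1,\dots,b_{n-1})^T$ and $G=(-b\ \ I_{n-1})$. The matrix $\Lambda$ has first column $-b$, ones on the superdiagonal, and zeros elsewhere. For $n=1$ the variable $z$ is absent.

**Assumption 2.**

(a) There are $L>0$ and $\beta\in\mathcal K_\infty$ such that, for every admissible solution, every $w'\in\Omega$ and every $t\ge0$,

$$\max_{[t,t+L]}|\eta|\ge\beta\big(\operatorname{dist}(w',\mathcal E(w))\big).\tag{3}$$

(b) The function $\operatorname{err}$ is continuous on $\mathbb R^p\times\Omega$.

Part (a) is the nonlinear excitation condition of [1], in the case where the two indistinguishability sets defined there coincide and do not depend on the trajectory. Part (b) is automatic if (3) holds for all $w'\in\mathbb R^{p+m}$. Indeed, for $w,\bar w\in\Omega$ and $w'\in\mathcal E(\bar w)$ we have $|\eta|\le c\|w-\bar w\|$ with a constant $c$. Then (3) makes $\mathcal E$ continuous in the Hausdorff distance.

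### 3.2 Problem formulation

**Definition 1.** A *continuous observer* assigns an estimate $\hat\lambda(\cdot)$ to each admissible output $y$, so that $(t,y)\mapsto\hat\lambda(t)$ is continuous. Outputs carry the topology of uniform convergence on compact intervals. The observer has *order at most $q$* if $\hat\lambda(t)=h(t,X(t))$, where $h$ is continuous and $X(t)\in\mathbb R^q$ is continuous in $(t,y)$.

This covers forward-complete differential equations with $q$ states, a fixed initial state, a continuous output map, and a continuous right-hand side that is locally Lipschitz in the state. The observer of [1] is one example. Taking $X=\hat\lambda$ shows that every continuous observer, even one with infinite memory, has order at most $p$ in this sense.

Write $e(t)=\operatorname{err}(\hat\lambda(t),w)$.

**Definition 2.** Let $0<\alpha\le\varepsilon$. The error has *$k$ relapses from $\alpha$ to $\varepsilon$ with dwell time $\tau$* if there are times $0=t_0<t_1<\dots<t_k$ such that, for $i=1,\dots,k$,

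- $e<\alpha$ on some closed interval of length $\tau$ in $(t_{i-1},t_i)$, and
- $e(t_i)\ge\varepsilon$.

We ask how many relapses with arbitrarily large dwell time a convergent observer must have. The answer involves the following number. Call a function or a subset of $\Omega$ *invariant* if it respects $\sim$.

**Definition 3.** Let $\varepsilon>0$ and $q\ge1$. A *$q$-chart* consists of an invariant open set $V\subset\Omega$, a continuous invariant map $a:V\to\mathbb R^q$, and a continuous map $h:\mathbb R^q\to\mathbb R^p$, such that

$$\operatorname{err}(h(a(w)),w)<\varepsilon\qquad\text{for all }w\in V.$$

Let $\kappa(\varepsilon,q)+1$ be the least number of $q$-charts that cover $\Omega$.

The number $\kappa(\varepsilon,q)$ is nonincreasing in both arguments. It is constant for $q\ge p$, since $(a,h)$ can be replaced by $(h\circ a,\mathrm{id})$. We denote this constant value by $\kappa(\varepsilon)$.

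**Lemma 1.** If $N$ $q$-charts cover $\Omega$, there are continuous invariant maps $a_j:\Omega\to\mathbb R^q$ and continuous maps $h_j:\mathbb R^q\to\mathbb R^p$, $N$ of each, such that

$$\min_j\operatorname{err}(h_j(a_j(w)),w)<\varepsilon\qquad\text{for all }w\in\Omega.\tag{4}$$

## 4. Main results

Assumptions 1 and 2 are in force throughout this section.

### 4.1 Relapses are necessary

**Theorem 1.** Fix an admissible $x(0)$, and let $\xi=0$ and $0<\alpha\le\varepsilon$. Suppose that a continuous observer of order at most $q$ satisfies

$$\limsup_{t\to\infty}e(t)<\alpha\tag{5}$$

for every $w\in\Omega$. Then for every $\tau>0$ there is a $w\in\Omega$ whose error has $\kappa(\varepsilon,q)$ relapses from $\alpha$ to $\varepsilon$ with dwell time $\tau$.

If (5) holds only outside an $r$-null set, the conclusion holds with $(\kappa(\varepsilon,q)-r)_+$ relapses.

The parameter in Theorem 1 depends on $\tau$. Arbitrarily small disturbances remove this dependence.

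**Corollary 1.** In Theorem 1, suppose that (5) holds for all $w$, that $\alpha<\varepsilon$, and that all estimates lie in a fixed compact set. Let $0<\Delta\le\Delta_0$ and $0<\sigma<(\varepsilon-\alpha)/2$. Then there is a nonempty open set $U\subset\Omega$ with the following property. For every $w\in U$ and every $\tau$, some disturbance bounded by $\Delta$ causes $\kappa(\varepsilon,q)$ relapses from $\alpha+\sigma$ to $\varepsilon-\sigma$ with dwell time $\tau$.

### 4.2 Observer definition

The observer has a testing subsystem and a selecting subsystem. The first runs one copy of the model along a periodic schedule of candidates $\tilde w(t)\in\Omega$:

$$
\begin{aligned}
\dot{\hat x}&=A\hat x+\ell\,(C^T\hat x-y)+f(t,\tilde w(t),y), & \hat x(0)&=0,\\
\dot\mu&=-\mu+|C^T\hat x-y|, & \mu(0)&=0,\\
\gamma&=\gamma_0(t)\operatorname{sat}(2-\mu/\nu).
\end{aligned}\tag{6}
$$

A positive value of $\gamma$ signals that the current candidate fits the data.

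**Lemma 2.** Given $\delta,K>0$, one can choose $\ell\in\mathbb R^n$, positive $\nu,T_s$, a number $\Delta\in(0,\Delta_0]$, and continuous periodic functions $\tilde w$ and $\gamma_0\ge0$ with the following properties. Along every admissible solution with $\|\xi\|\le\Delta$,

- (T1) $\gamma(t)>0$ implies $\beta(\operatorname{dist}(\tilde w(t),\mathcal E(w)))<\delta$;
- (T2) $\int_t^{t+T_s}\gamma\ge K$ for all $t\ge0$.

Let $k=\kappa(\varepsilon,q)$, which is finite by Theorem 3 below. Take maps $a_j,h_j$, $j=0,\dots,k$, from Lemma 1, and put

$$e_j(w)=\operatorname{err}(h_j(a_j(w)),w),\qquad \Psi_j=(a_j,e_j):\Omega\to\mathbb R^{q+1}.$$

Choose positive constants in this order:

1. $\sigma$ such that $\min_je_j\le\varepsilon-5\sigma$ on $\Omega$.
2. $\sigma'\le\sigma$ such that $\|\hat a-a_j(w)\|\le\sigma'$ implies $\|h_j(\hat a)-h_j(a_j(w))\|\le\sigma$, for all $j$ and $w\in\Omega$.
3. $\delta$ such that $\beta(\operatorname{dist}(w',\mathcal E(w)))<\delta$ implies $\|\Psi_j(w')-\Psi_j(w)\|\le\sigma'/2$, for all $j$ and $w,w'\in\Omega$.
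4. $K$ such that $2Re^{-K}\le\sigma'/2$, where $R=\max_{j,w}\|\Psi_j(w)\|$.

The first two choices are possible by compactness. If the third were not, a convergent subsequence and the continuity of $f$ would give $w\sim w'$ with $\Psi_j(w)\ne\Psi_j(w')$, contradicting invariance.

Apply Lemma 2 with these $\delta,K$. Put $S=T_s+3$ and $s_j=(j+1)S$. Define

$$\Psi(s,\cdot)=\Psi_j,\qquad h(s,\cdot)=h_j\qquad\text{for }s\in[s_j-S+2,\ s_j+1].$$

Interpolate linearly in $s$ between these intervals, and extend constantly beyond them. The selecting subsystem has states $\hat\Psi=(\hat a,\hat e)\in\mathbb R^{q+1}$ and $s\in\mathbb R$, all initially zero:

$$
\begin{aligned}
\dot{\hat\Psi}&=-\gamma\,\big(\hat\Psi-\Psi(s,\tilde w(t))\big),\\
\dot s&=\min\Big\{1,\ \min_j|s-s_j|+\operatorname{sat}\Big(\frac{\hat e-\varepsilon+4\sigma}{\sigma}\Big)\Big\},\\
\hat\lambda&=h(s,\hat a).
\end{aligned}\tag{7}
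$$

As in [1], an error signal stops a one-way search. Here the search runs through $k+1$ charts.

**Theorem 2.** The observer (6), (7) has $n+q+3$ states. Let $k=\kappa(\varepsilon,q)$ and $T=(k+1)S$. Along every admissible solution with $\|\xi\|\le\Delta$, we have $\limsup_{t\to\infty}e(t)<\varepsilon$, and the set $\{t:e(t)\ge\varepsilon\}$ is covered by $[0,T]$ and $k$ further intervals of length $T$. In particular, there are at most $k$ relapses to $\varepsilon$ with dwell time $\tau\ge T$.

Take $q=p$ and $\alpha=\varepsilon$ in Theorems 1 and 2. It follows that $\kappa(\varepsilon)$ is exactly the number of relapses that continuous observers of accuracy $\varepsilon$ cannot avoid. A uniform settling time is possible if and only if $\kappa(\varepsilon)=0$.

### 4.3 The number of relapses

**Theorem 3.** For $0<\varepsilon\le1$,

$$\kappa(\varepsilon)\le\kappa(\varepsilon,1)\le\min\{p+m,\ C_p\,\varepsilon^{1-p}\},\tag{8}$$

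where $C_p$ depends only on $p$, and $C_1=1$. Conversely, given $p\ge1$ and $m\ge0$, each of the following holds for some smooth system with $n=1$ that satisfies Assumptions 1 and 2:

1. $\kappa(\varepsilon)=p$ for all $\varepsilon\le\pi$.
2. $\kappa(\varepsilon)\ge\frac12\min\{p+m,\varepsilon^{1-p}\}$ for a prescribed $\varepsilon\le1$. This system depends on $\varepsilon$.
3. If $p\ge2$, then $\kappa(\varepsilon)=p+m$ for all $\varepsilon\le1/(5m+10)$.

By Theorem 2 with $q=1$, an observer with $n+4$ states meets the bound (8). In the worst case, no additional memory improves on $p+m$ when $p\ge2$. For identifiable systems, memory does help.

**Theorem 4.** Suppose that $E(w)=\{\lambda\}$ for all $w\in\Omega$, and let $\varepsilon\le\pi/p$. Then $\kappa(\varepsilon,q)=0$ for $q\ge p$, and for every $q\ge1$,

$$\Big\lceil\frac pq\Big\rceil-1\ \le\ \kappa(\varepsilon,q)\ \le\ \Big\lceil\frac p{\lceil q/2\rceil}\Big\rceil-1.\tag{9}$$

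In particular, $\kappa(\varepsilon,1)=p-1$.

## 5. Proofs of the theorems

Theorems 1 and 3 use the following covering result.

**Lemma 3.** For every $\varepsilon>0$, every $r$-null set $Z\subset\Omega$ is covered by $r$ charts with $q=1$.

### 5.1 Proof of Theorem 1 and Corollary 1

*Part 1.* Cover the exceptional set by $r$ charts, using Lemma 3. The first assertion of the theorem is the case $r=0$. The uncovered set $\Omega'$ is compact, and (5) holds on it. We may assume that $k=\kappa(\varepsilon,q)-r\ge1$.

Solutions of (1) depend continuously on $w$, so $e$ is continuous in $(t,w)$. Suppose that $t_{i-1}$ has been chosen. For each $w\in\Omega'$ there is a closed interval of length $\tau$ beyond $t_{i-1}$ on which $e<\alpha$. The same interval works in a neighborhood of $w$. By compactness, there is $t_i>t_{i-1}$ such that every $w\in\Omega'$ has such an interval in $(t_{i-1},t_i)$. Define $t_1,\dots,t_k$ in this way, starting from $t_0=0$.

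Equivalent parameters produce the same output. Hence, for each $i$, the data

$$V_i=\{w:e(t_i)<\varepsilon\},\qquad a_i(w)=X(t_i),\qquad h_i=h(t_i,\cdot)$$

form a $q$-chart. We now have $r+k=\kappa(\varepsilon,q)$ charts, too few to cover $\Omega$. Any uncovered $w$ lies in $\Omega'$ and satisfies $e(t_i)\ge\varepsilon$ for all $i$. This proves the theorem.

*Part 2.* Let $w_N$ be the parameter obtained for dwell time $N$, and let $y_N$ be its output. Pass to a subsequence with $w_N\to w^*$. Choose a neighborhood $U$ of $w^*$ of diameter at most $\Delta/M$. Take it so small that $\operatorname{err}(v,\cdot)$ varies by at most $\sigma$ on $U$, for every $v$ in the compact set of estimates.

Given $w\in U$ and $\tau$, choose $N\ge\tau$ with $w_N\in U$. The disturbance

$$\xi(t)=f(t,w_N,y_N(t))-f(t,w,y_N(t))$$

is bounded by $\Delta$, and it makes the system with parameter $w$ produce $y_N$. The estimates are then the same as for $w_N$, and the errors differ by at most $\sigma$. $\square$

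### 5.2 Proof of Theorem 2

*Part 1: accuracy near $s_j$.* Let $I_j=[s_j-1,s_j+1]$ and suppose that $s(t)\in I_j$. Since $0\le\dot s\le1$, we have $t\ge T_s$, and $\Psi(s,\cdot)=\Psi_j$ throughout $[t-T_s,t]$. Variation of constants gives

$$\hat\Psi(t)=e^{-\Gamma}\hat\Psi(t-T_s)+(1-e^{-\Gamma})\bar\Psi,\qquad\Gamma=\int_{t-T_s}^t\gamma.$$

Here $\bar\Psi$ is a weighted mean of $\Psi_j(\tilde w)$ over times at which $\gamma>0$. By (T1), it is within $\sigma'/2$ of $\Psi_j(w)$. By (T2), $\Gamma\ge K$. Also $\|\hat\Psi\|\le R$ at all times. Thus $\|\hat\Psi(t)-\Psi_j(w)\|\le\sigma'$, and so

$$s(t)\in I_j\quad\Longrightarrow\quad|\hat e(t)-e_j(w)|\le\sigma,\qquad e(t)\le e_j(w)+\sigma.\tag{10}$$

*Part 2: counting.* Call $I_j$ *good* if $e_j(w)<\varepsilon-2\sigma$. While $s$ is in a good interval, (10) gives $e<\varepsilon-\sigma$. In any other $I_j$ it gives $\hat e\ge\varepsilon-3\sigma$, so $\dot s=1$. Outside all the $I_j$ we also have $\dot s=1$.

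Some index $j^*$ satisfies $e_{j^*}(w)\le\varepsilon-5\sigma$. Its interval is good. There $\hat e\le\varepsilon-4\sigma$, so $\dot s=|s-s_{j^*}|$. Consequently $s(t)<s_{j^*}$ for all $t$.

Removing the good intervals from $[0,s_{j^*})$ leaves at most $k+1$ intervals, each of length at most $T$. Each is crossed at most once, at unit speed, and the first crossing starts at $t=0$. At all other times $e<\varepsilon-\sigma$.

Finally, relapse times with dwell time $\tau\ge T$ exceed $T$ and are more than $T$ apart. Hence there are at most $k$ of them. $\square$

### 5.3 Proof of the upper bound in Theorem 3

The box $\Omega$ is $(p+m+1)$-null. Lemma 3 therefore gives $\kappa(\varepsilon,1)\le p+m$, for every $\varepsilon>0$.

Next let $a(w)=\operatorname{err}(0,w)$. This function is continuous, invariant and at most $\pi\sqrt p$. The closure of $E(w)$ contains a point of norm $a(w)$. Take an $\varepsilon/(2\pi\sqrt p)$-net $\{v_j\}$ of the unit sphere of $\mathbb R^p$ with at most $C_p\varepsilon^{1-p}+1$ points. For $p=1$, two points suffice. For every $w$, some $a(w)v_j$ has error less than $\varepsilon$. Hence the maps $a$ and $h_j(s)=sv_j$, on the sets where they have error less than $\varepsilon$, form a cover by $1$-charts. This proves (8). $\square$

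The three converse statements are proved in Section 7.

### 5.4 Proof of Theorem 4

Every function of $\lambda$ is now invariant. For $q\ge p$, the map $a(w)=\lambda$ gives a single chart.

*Part 1: the lower bound.* Suppose that $N$ $q$-charts cover $\Omega$ and that $Nq<p$. Fix $\theta$, and use Lemma 1 to form

$$\Phi=(a_1,\dots,a_N):\Omega_\lambda\to\mathbb R^{Nq}.$$

By (4), each fiber of $\Phi$ lies in a union of $N$ balls of radius $\varepsilon$.

We use Lebesgue's covering theorem [16]: if a finite open cover of a $p$-cube has no point in more than $p$ members, then some member meets two opposite faces. Cover the image of $\Phi$ by open sets of diameter less than $1/i$, with no point in more than $Nq+1\le p$ of them. The components of their preimages form an open cover of $\Omega_\lambda$ with the same property. One component therefore meets two opposite faces.

Let $i\to\infty$. A subsequence of the closures of these components converges in the Hausdorff distance. The limit is connected, meets two opposite faces, and lies in one fiber of $\Phi$. Projecting it onto a coordinate axis gives $2\pi\le2\varepsilon N$. This is impossible, since $N<p$ and $\varepsilon\le\pi/p$.

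*Part 2: $p$ charts with $q=1$.* We use the encoding of [15]. For $l=0,\dots,p-1$, let $V_l$ be the set on which none of $\lambda_2,\dots,\lambda_p$ belongs to $\frac{\varepsilon}{\sqrt p}(\frac lp+\mathbb Z)$. Each of these $p-1$ coordinates excludes at most one $l$, so the $V_l$ cover $\Omega$.

In the variable $\lambda$, the set $V_l$ is a finite disjoint union of open tubes parallel to the first axis. On the $i$th tube put $a_l=\lambda_1+10i$. For $|s|\le\pi$, let $h_l(s+10i)$ be the point on the axis of that tube with first coordinate $s$, and extend $h_l$ continuously. This defines a $1$-chart.

*Part 3: merging.* Apply Lemma 1 to these charts, and divide them into groups of at most $\lceil q/2\rceil$. Within a group, take weights $\psi_l$ with sum one, proportional to $(\varepsilon-\|h_l(a_l(w))-\lambda\|)_+$. They are defined wherever some member of the group has error less than $\varepsilon$.

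Encode all the $a_l$ of the group and all but one of the weights. This takes at most $2\lceil q/2\rceil-1\le q$ numbers. Decode by $\sum_l\psi_lh_l(a_l)$. By convexity, the error is less than $\varepsilon$. Each group thus gives one $q$-chart. $\square$

## 6. Discussion and generalization

### 6.1 Estimating all parameters

The error used in [1] is $\operatorname{dist}((\hat\lambda,\hat\theta),\mathcal E(w))$. Suppose that this function is continuous, as it is in all the examples below. Then Theorems 1 and 2 and the bound $p+m$ hold for it by the same proofs, with decoders taking values in $\mathbb R^{p+m}$. This error dominates $\operatorname{err}(\hat\lambda,w)$, so the lower bounds on $\kappa$ remain valid. For $p\ge2$ and small $\varepsilon$, the worst case is again exactly $p+m$.

### 6.2 Limitations

Continuity of the observer is essential. A discontinuous estimator can wait for one candidate to pass the test (6) and keep it forever. The lower bounds therefore do not apply to switching schemes such as [5].

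Theorem 2 optimizes the number of relapses, but not their duration. The time $T$ may be large and the tolerated disturbance $\Delta$ small. Systems whose indistinguishability sets depend on the trajectory are not covered by the upper bounds. Finally, the bounds on $\kappa(\varepsilon,q)+1$ in (9) differ by a factor of up to two for $1<q<p$, and we have not closed this gap.

## 7. Examples

The examples complete the proof of Theorem 3. They all have the form

$$\dot x=-x+\sum_iF_i(\lambda,\theta)\sin(it)+\xi,\qquad y=x,\qquad F=(\theta,H(\lambda,\theta)),\tag{11}$$

where $H$ is smooth, vector-valued and affine in $\theta$. We take $\Omega_\theta=[-1,1]^m$. The classes $\mathcal E(w)$ are the fibers of $F$.

**Lemma 4.** Suppose that $F$ is an open map from $\mathbb R^{p+m}$ onto its image. Then (11) satisfies Assumptions 1 and 2, and its regressor $\varphi$ is persistently exciting uniformly in $\lambda$. Moreover, (3) holds for $w,w'$ in any bounded set, with $\beta$ depending on the set.

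Excitation on bounded sets is the relaxed condition allowed in the last remark of [1, Section 4]. The examples therefore belong to the class studied there.

Call a continuous map $Y:(\mathbb R^p)^k\to F(\Omega)$ a *$k$-evasion* if

$$F(w)=Y(v_1,\dots,v_k)\quad\Longrightarrow\quad\operatorname{err}(v_j,w)\ge\varepsilon\ \text{ for all }j.$$

**The existence of a $k$-evasion implies $\kappa(\varepsilon)\ge k$.** To see this, suppose that $k$ charts cover $\Omega$. The maps $h_j\circ a_j$ of Lemma 1 are invariant, so they factor as $g_j\circ F$ with $g_j$ continuous on the compact set $F(\Omega)$. The map

$$v\mapsto\big(g_1(Y(v)),\dots,g_k(Y(v))\big)$$

is continuous and has bounded range. By Brouwer's theorem it has a fixed point $v$. Any $w\in\Omega$ with $F(w)=Y(v)$ then violates (4).

### 7.1 Unknown phases

Given $F$ with a $k$-evasion, append a parameter $\lambda_{p+1}$ and two components $\cos\lambda_{p+1}$, $\sin\lambda_{p+1}$. The new map is again open onto its image. For $\varepsilon\le\pi$ it has a $(k+1)$-evasion. Apply the old evasion to the first $p$ coordinates of $v_1,\dots,v_k$, and set the new phase equal to $\pi$ plus the last coordinate of $v_{k+1}$, modulo $2\pi$.

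Starting from $F=\theta$, we obtain $\kappa(\varepsilon)\ge p$ for

$$H=(\cos\lambda_1,\sin\lambda_1,\dots,\cos\lambda_p,\sin\lambda_p).$$

Charts for $m=0$ serve for every $m$, so Section 5.3 gives equality. This proves statement 1.

Thus every continuous convergent observer of $p$ real phases has, for suitable phases, $p$ relapses of size at least $\pi$ separated by arbitrarily long accurate periods.

### 7.2 Dependence on the accuracy

The remaining examples use the same weights. Let $c_0,\dots,c_k$ be points of a Euclidean space at mutual distances at least $5\varepsilon$. Given points $v'_1,\dots,v'_k$ of that space, define

$$\omega_i=\frac{\min_j(\|v'_j-c_i\|-2\varepsilon)_+}{\sum_{l=0}^k\min_j(\|v'_j-c_l\|-2\varepsilon)_+}.\tag{12}$$

Each $v'_j$ is within $2\varepsilon$ of at most one $c_i$, so the denominator is positive. The weights are continuous and sum to one. If $\omega_i>0$, then every $v'_j$ is more than $2\varepsilon$ from $c_i$.

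Put $k=\min\{m,\lceil\varepsilon^{1-p}\rceil-1\}$ and suppose that $k\ge1$, so that $p\ge2$. Write $\lambda=(\lambda_1,\lambda')$. The cube $[-\pi,\pi]^{p-1}$ contains a grid of spacing $5\varepsilon$ with at least $\lceil\varepsilon^{1-p}\rceil$ points. Choose $c_0,\dots,c_k$ among them. Let $\chi_i\ge0$ be smooth, supported within distance $\varepsilon$ of $c_i$, with $\chi_i(c_i)=1$. Define

$$H(\lambda,\theta)=(k+1)^{\lambda_1}-\sum_{i=0}^k\theta_i\chi_i(\lambda'),\qquad\theta_0:=1-\theta_1-\dots-\theta_k.$$

Since $\partial H/\partial\lambda_1>0$, the map $F$ is a submersion and hence open.

Let $v'_j$ consist of the last $p-1$ coordinates of $v_j$. Define $Y(v)$ by

$$\theta_i=\omega_i\quad(1\le i\le k),\qquad\theta_i=0\quad(i>k),\qquad H=0.$$

Some $\omega_i$ is at least $1/(k+1)$. The equation $H=0$ therefore has a solution with $\lambda'=c_i$ and $\lambda_1\in[-1,0]$, so $Y(v)\in F(\Omega)$. In every solution, $\lambda'$ is within $\varepsilon$ of a point $c_i$ with $\omega_i>0$. It is therefore more than $\varepsilon$ from every $v'_j$. Hence $Y$ is a $k$-evasion.

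This example or the previous one has

$$\kappa(\varepsilon)\ge\max\{p,k\}\ge\tfrac12(p+k)\ge\tfrac12\min\{p+m,\varepsilon^{1-p}\}.$$

For $k=0$ the previous example suffices. This proves statement 2.

### 7.3 One relapse for every parameter

First let $p=2$. Put $k=m+2$, $\varepsilon=1/(5k)$ and $c_i=i/k$ for $i=0,\dots,k$. Let $P(\zeta)=\prod_{i=0}^k(\zeta-c_i)$. For $(\theta,H_0)\in\mathbb R^m\times\mathbb C\cong\mathbb R^k$, consider the equation

$$P(\zeta)+\mathrm i\sum_{l=1}^m\theta_l\zeta^{l+1}-H_0(\zeta+\mathrm i)=0.\tag{13}$$

In a small neighborhood of $(\theta,H_0)=0$ we have $\theta\in\Omega_\theta$, and (13) has $k+1$ smooth roots $\zeta_i$ with $|\zeta_i-c_i|<\varepsilon$. The coefficient of $\zeta^k$ is that of $P$, so $\sum_i\operatorname{Im}\zeta_i=0$.

The differential of $\operatorname{Im}\zeta_i$ at the origin is

$$-\frac1{P'(c_i)}\Big(\sum_{l=1}^m\theta_lc_i^{\,l+1}-c_i\operatorname{Im}H_0-\operatorname{Re}H_0\Big).$$

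The bracket is a polynomial in $c_i$ of degree at most $k-1$. It vanishes at all $k+1$ points only if $(\theta,H_0)=0$. By the inverse function theorem,

$$(\theta,H_0)\mapsto(\operatorname{Im}\zeta_0,\dots,\operatorname{Im}\zeta_k)$$

is a local diffeomorphism onto a neighborhood of zero in the hyperplane of vectors with sum zero. For a sufficiently small $\delta\in(0,1)$, we can therefore solve

$$\operatorname{Im}\zeta_i=\delta\big((k+1)\omega_i-1\big),\qquad i=0,\dots,k,\tag{14}$$

for $(\theta,H_0)$ in the neighborhood above, continuously over all probability vectors $\omega$.

Now define $H$, with values in $\mathbb C\cong\mathbb R^2$, by

$$H(\lambda,\theta)=\frac{P(\zeta)+\mathrm i\sum_{l=1}^m\theta_l\zeta^{l+1}}{\zeta+\mathrm i},\qquad\zeta=\lambda_1+\mathrm i\delta\big((k+1)^{\lambda_2+1}-1\big).$$

The map $\lambda\mapsto\zeta$ is a diffeomorphism of $\mathbb R^2$ onto the half-plane $\operatorname{Im}\zeta>-\delta$. For each $\theta$, the function $H$ is holomorphic and nonconstant in $\zeta$ there. By Rouché's theorem, solutions of $H=H_0$ persist under small changes of $(\theta,H_0)$. Thus $F$ is open.

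Compute (12) from the first coordinates of $v_1,\dots,v_k$, and let $Y(v)$ be the solution of (14). The roots of (13) in the half-plane are exactly those with $\omega_i>0$. The solutions of $H=H_0$ are therefore

$$\lambda=\Big(\operatorname{Re}\zeta_i,\ \frac{\log\omega_i}{\log(k+1)}\Big),\qquad\omega_i>0.$$

The solution with the largest weight lies in $\Omega_\lambda$, so $Y(v)\in F(\Omega)$. The first coordinate of each solution is within $\varepsilon$ of the corresponding $c_i$, and hence more than $\varepsilon$ from the first coordinate of every $v_j$. So $Y$ is an $(m+2)$-evasion.

For $p>2$, append $p-2$ phases as in Section 7.1. This gives $\kappa(\varepsilon)\ge p+m$, and (8) gives equality. Monotonicity extends the result to smaller $\varepsilon$. This proves statement 3 and completes the proof of Theorem 3. $\square$

## 8. Conclusion

No continuous observer can replace the weak convergence of [1] by uniform convergence on the whole class. For the systems considered here, one can instead confine the inaccurate estimates to an initial transient and at most $p+m$ later intervals of uniformly bounded length. The number $p+m$ is optimal for $p\ge2$ and small tolerances, whereas one interval suffices for $p=1$. For identifiable systems relapses can be avoided, but at small tolerances only by an observer with at least $p$ states.

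## Appendix

We use the following pseudometric on $\Omega$:

$$\rho(w,w')=\sup_{t\ge0,\ y\in\mathcal D_y}\|f(t,w,y)-f(t,w',y)\|\le M\|w-w'\|.$$

It vanishes exactly when $w\sim w'$.

**Proof of Lemma 1.** Let $(V_j,a_j,h_j)$ be the charts, and put

$$\psi_j(w)=\min\Big\{1,\inf_{w'\in\Omega\setminus V_j}\rho(w,w')\Big\}.$$

This function is continuous and invariant. It is positive exactly on $V_j$, because $\Omega\setminus V_j$ is compact and invariant. Hence $\max_j\psi_j\ge2c$ on $\Omega$ for some $c>0$.

Replace $a_j$ by $\operatorname{sat}(\psi_j/c-1)\,a_j$, extended by zero outside $V_j$. The new map is continuous and invariant. It agrees with $a_j$ wherever $\psi_j\ge2c$, which gives (4). $\square$

**Proof of Lemma 2.** Set $b_0=1$ and $b_n=0$. Choose $\ell$ so that the first column of $A+\ell C^T$ has entries $-(b_j+b_{j-1})$, $j=1,\dots,n$. Put $\tilde x=\hat x-x$ and $v=f(t,\tilde w,y)-f(t,w,y)-\xi$. Direct substitution gives

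$$\frac d{dt}(G\tilde x)=\Lambda G\tilde x+Gv,\qquad\dot{\tilde x}_1=-\tilde x_1+(G\tilde x)_1+v_1.\tag{15}$$

Since $\Lambda$ is Hurwitz, $\tilde x$ and $\mu$ are bounded by a constant independent of the schedule and of the admissible solution.

Take a finite net of $\Omega$ with $N$ points, and visit its points cyclically in time slots of length $T_c$. During the first unit of a slot, $\tilde w$ moves linearly to the next point $w'$. It then stays at $w'$ until the slot ends. Let $\gamma_0$ be supported in the last unit of each slot, with integral $K$ there.

Let $\eta$ be the signal (2) for the constant candidate $w'$. While $\tilde w=w'$, the difference $G\tilde x-z$ obeys a stable linear equation driven by $-G\xi$. Thus, in a slot starting at time $t_*$, after its first unit,

$$\dot{\tilde x}_1=-\tilde x_1+\eta+d,\qquad|d(t)|\le c\big(e^{-(t-t_*)/c}+\Delta\big).\tag{16}$$

By Assumption 1, we may also take $c$ so that $\eta$ is $c$-Lipschitz and $|\eta|\le c\|w'-w\|$. The constant $c$ is independent of the net, of $T_c$ and of $\Delta\le\Delta_0$. Put

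$$\vartheta=\min\{1,\delta/(4c)\},\qquad\nu=e^{-L-1}\delta\vartheta^2/32.$$

Take $T_c\ge L+3$ so large, and $\Delta$ so small, that $|d|\le\delta/4$ during the last $L+2$ units of every slot.

To prove (T1), suppose that $\beta(\operatorname{dist}(w',\mathcal E(w)))\ge\delta$, and let $t$ lie in the last unit of the slot. By (3), $|\eta(t')|\ge\delta$ for some $t'\in[t-L-1,t-1]$. On $J=[t',t'+\vartheta]$, the function $\eta+d$ has constant sign and modulus at least $\delta/2$. Let $\psi$ denote the distance to the endpoints of $J$. Multiplying (16) by $\psi$ and integrating by parts, we obtain

$$\frac{\delta\vartheta^2}8\le\Big|\int_J(\eta+d)\psi\Big|=\Big|\int_J\tilde x_1(\psi-\dot\psi)\Big|\le2\int_J|\tilde x_1|.$$

Hence $\mu(t)\ge e^{-L-1}\int_J|\tilde x_1|\ge2\nu$, and $\gamma(t)=0$.

To prove (T2), let $w'$ be the net point nearest to $w$. The equations for $\tilde x_1$ and $\mu$ form a stable cascade with uniformly bounded initial values. Its input $\eta+d$ is bounded by $c\|w'-w\|+c\Delta$ plus a decaying exponential. Choose the net sufficiently fine, and decrease $\Delta$ and increase $T_c$ if necessary. Then $\mu\le\nu$ in the last unit of each slot of $w'$, so $\gamma=\gamma_0$ there. Every interval of length $T_s=(N+1)T_c$ contains a complete such slot. $\square$

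**Proof of Lemma 3.** The case $r=0$ is trivial, so let $r\ge1$. For $w'=(\lambda',\theta')\in\Omega$, the continuous function $\operatorname{err}(\lambda',w)$ vanishes whenever $\rho(w,w')=0$. By compactness, there is $\delta>0$ such that

$$\rho(w,w')<2\delta\quad\Longrightarrow\quad\operatorname{err}(\lambda',w)<\varepsilon.$$

Choose points $w^i=(\lambda^i,\theta^i)\in\Omega$, $i=1,\dots,N$, such that the functions $\rho_i=\rho(\cdot,w^i)$ satisfy $\min_i\rho_i<\delta$ on $\Omega$.

Any $r$ of these functions define a Lipschitz map into $\mathbb R^r$, under which the image of $Z$ has Lebesgue measure zero. We can therefore choose radii $\delta_i\in(\delta,2\delta)$ so that each $w\in Z$ satisfies at most $r-1$ of the equations $\rho_i(w)=\delta_i$.

We now use a standard regrouping of a cover; compare [11, Lemma 6.5]. Put $d_i=|\rho_i-\delta_i|$. For $I\subsetneq\{1,\dots,N\}$, let $W_I$ be the set on which

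$$\max_{i\in I}d_i<\min_{i\notin I}d_i\qquad\text{and}\qquad\rho_i<\delta_i\ \text{ for some }i\notin I.$$

An empty maximum is taken to be zero. These sets are open and invariant. Distinct index sets of the same size give disjoint sets $W_I$.

On $W_I$, let $a(w)$ be the least $i\notin I$ with $\rho_i(w)<\delta_i$. This function is locally constant, because $d_i>0$ on $W_I$ for all $i\notin I$. Let $h:\mathbb R\to\mathbb R^p$ be continuous with $h(i)=\lambda^i$. Then $V_l=\bigcup_{|I|=l}W_I$, with these maps, is a $1$-chart.

Finally, each $w\in Z$ lies in $W_I$ for $I=\{i:d_i(w)=0\}$, and this index set has at most $r-1$ elements. Hence $V_0,\dots,V_{r-1}$ cover $Z$. $\square$
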